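# Backfitting can beat the oracle in nonregular additive quantile models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backfitting estimators of additive quantile functions are known to have the asymptotic variance of the oracle estimators, which use the true values of the other components. This has been proved for errors whose density is continuous and positive at the quantile. We ask what happens when the density has a zero, a pole or a jump there. We show that the univariate rate survives but the oracle property does not. The limit laws are the unique solution of a nonlinear system, in which the errors of all other components smooth the estimating equation of each component. At a symmetric zero of the density, backfitting is closer to the truth than the oracle with probability tending to one. At a symmetric pole the order is reversed.

## 1. Introduction

A central fact about additive models is that, to first order, not knowing the other components does not affect the stochastic error in estimating one of them. In mean regression, results of this kind were obtained by Opsomer and Ruppert (1997) for the backfitting algorithm of Buja, Hastie and Tibshirani (1989), by Mammen, Linton and Nielsen (1999) for smooth backfitting, and by Horowitz, Klemelä and Mammen (2006) for general two-step smoothers. The fact is known as the oracle property.

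For additive quantile models, oracle results are due to Horowitz and Lee (2005) and Cheng, De Gooijer and Zerom (2011), among others. Lee, Mammen and Park (2010) treated ordinary and smooth backfitting, and Lee, Mammen and Park (2014) extended the theory to varying coefficients. Their method replaces the error $\varepsilon$ by the Bahadur variable $\{\alpha-I(\varepsilon\le0)\}/f_{\varepsilon|X}(0|X)$, which requires a finite and positive density at the quantile. So does the recent limit theory of Chiang, Galvao, Wei and Wu (2026) for two sets of additive fixed effects. Without this condition, Smirnov (1952) found the limit laws of sample quantiles, and Knight (1998) those of $L_1$ regression with a fixed number of parameters. We know of no corresponding distribution theory for additive models.

The question of this paper is whether the oracle property belongs to the additive structure or only to the Bahadur linearization. We show that it belongs to the linearization. A smoothing window for one covariate meets many independent windows for each other covariate, so the errors of the other components enter through their distribution. A linear estimating equation sees only the mean of this distribution. A nonlinear one is convolved with it. We derive the resulting limit laws and show that the convolution can help or hurt, depending on the order of the zero or pole. The theorem requires only uniformly consistent starting values and puts no upper limit on the number of iterations.

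Estimation error also acts as extra noise in the fixed point equations of El Karoui et al. (2013) and Donoho and Montanari (2016). There the number of parameters is proportional to the sample size, and the extra noise is Gaussian. Here the effective number of parameters is a vanishing fraction of the sample size, and the unknowns are non-Gaussian distributions. Our effect also differs from the gain from estimating nuisance parameters described by Henmi and Eguchi (2004), which comes from a linear projection. The proof borrows two ideas from other fields. One is the scale-by-scale compactness argument of Avellaneda and Lin (1987). The other is the repeated shrinking of a set of errors, as in the decoding of expander codes [Sipser and Spielman (1996)].

Section 2 defines the estimators and states the results. Section 3 works out some examples, and Section 4 contains the proofs.

## 2. Main results

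Let $d\ge2$ and $0<\alpha<1$ be fixed, and let
$$
Y^i=m_0+m_1(X_1^i)+\cdots+m_d(X_d^i)+\varepsilon^i,\qquad 1\le i\le n, \tag{2.1}
$$
with i.i.d. $(X^i,\varepsilon^i)$. The conditional distribution function $F(\cdot|\mathbf x)$ of $\varepsilon^i$ given $X^i=\mathbf x=(x_1,\dots,x_d)$ satisfies $F(0|\mathbf x)=\alpha$. The components are normed by $\int m_jw_j=0$, where the $w_j$ are continuous probability densities on $[0,1]$.

Put $\tau_\alpha(u)=u\{\alpha-I(u<0)\}$. To update the $j$th component, let $\tilde m_j(x)$ be the smallest minimizer over $\theta\in\mathbb R$ of
$$
\sum_{i=1}^nK_h(x,X_j^i)\int\tau_\alpha\Big(Y^i-\theta-\sum_{k\ne j}\hat m_k(v_k)\Big)\prod_{k\ne j}Q(dv_k|X_k^i), \tag{2.2}
$$
and set $\hat m_0=\int\tilde m_jw_j$ and $\hat m_j=\tilde m_j-\hat m_0$. Here and below, $k$ ranges over $1,\dots,d$. A cycle updates $j=1,\dots,d$ in turn, and $\hat m_j^{[l]}$ is the result of $l$ cycles.

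Two choices of $Q$ give algorithms of Lee, Mammen and Park (2010). For *smooth backfitting* (SBF), $Q(dv|u)=K_h(v,u)\,dv$ on $[0,1]$. For *ordinary backfitting on a grid* (BF), $Q(\cdot|u)$ is the point mass at $\pi(u)$, where $\pi$ maps each of $M_0$ equal subintervals of $[0,1]$ to its midpoint. The latter is the grid implementation from their Section 3 with one integration point.

Our assumptions are as follows.

**(A1)** $X^i$ has support $[0,1]^d$ and a continuous, strictly positive density $f_X$ there, with marginals $f_j$. The $m_j$ are continuously differentiable on $[0,1]$.

**(A2)** $K_h(x,u)=K\{(x-u)/h\}\big/\int_0^1K\{(v-u)/h\}\,dv$. Here $K$ is a symmetric Lipschitz probability density, supported on $[-1,1]$ and nonincreasing on $[0,1]$.

**(A3)** There are $\gamma>0$ and continuous functions $c^\pm>0$ such that, uniformly in $\mathbf x$ as $e\to0$,
$$
F(e|\mathbf x)-\alpha=\Psi(\mathbf x,e)\{1+o(1)\},\qquad 
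\Psi(\mathbf x,e)=\begin{cases}c^+(\mathbf x)e^\gamma,&e\ge0,\\-c^-(\mathbf x)|e|^\gamma,&e<0.\end{cases}
$$

**(A4)** For some $\kappa>0$ we have $nh\ge n^\kappa$. With $r=(nh)^{-1/(2\gamma)}$, we have $h/r\to\lambda\in[0,\infty)$. For BF, $\lambda=0$ and $1\le M_0h\le n^{o(1)}$.

**(A5)** The starting values are measurable functions, possibly depending on the data, with $\|\hat m_j^{[0]}-m_j\|_\infty=o_P(1)$.

Assumption (A3) is a conditional form of Smirnov's power condition. The regular case is $\gamma=1$ with $c^+=c^-$. A jump of the density corresponds to $\gamma=1$ with $c^+\ne c^-$, a zero to $\gamma>1$, and a pole to $\gamma<1$.

In (A4), $r$ is the stochastic error of a univariate kernel quantile. The case $\lambda>0$ balances it with the variation of $m_j$ over a window, and gives $h\asymp r\asymp n^{-1/(2\gamma+1)}$. Assumption (A5) involves no rate and no smoothness. For example, one may take sample quantiles on $\lceil\log n\rceil^d$ equal cubes, integrate out the other coordinates against the $w_k$, and center.

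The randomness of the estimators will enter through the sign processes
$$
\xi_j(x)=\sqrt{h/n}\sum_{i=1}^nK_h(x,X_j^i)\{\alpha-I(\varepsilon^i\le0)\}.
$$
For $0<x<1$, $\xi_j(x)$ is asymptotically normal with mean zero and variance $\sigma_j^2(x)=\alpha(1-\alpha)f_j(x)\int K^2$.

To describe the limit, let $Z_1,\dots,Z_d,V_1,\dots,V_d$ be independent, with $Z_k$ standard normal and $V_k$ of density $K$. Put
$$
\Psi_\lambda(\mathbf x,t)=E\,\Psi\Big(\mathbf x,\,t+\lambda\sum_{k}m_k'(x_k)V_k\Big).
$$
For a constant $\phi_0$ and functions $\phi_k(x,z)$, define
$$
\mathcal H_j(x_j,t)=\int E\,\Psi_\lambda\Big(\mathbf x,\ \phi_0+t+\sum_{k\ne j}\phi_k\big(x_k,\sigma_k(x_k)Z_k\big)\Big)f_X(\mathbf x)\,d\mathbf x_{-j}. \tag{2.3}
$$
We consider the system
$$
\mathcal H_j\big(x,\phi_j(x,z)\big)=z,\qquad \int E\,\phi_j\big(v,\sigma_j(v)Z_j\big)w_j(v)\,dv=0, \tag{2.4}
$$
for $x\in[0,1]$, $z\in\mathbb R$ and $1\le j\le d$. Let $W(z)=(1+|z|)^{1/\gamma}$. Let $\mathcal C$ be the separable Banach space of functions $\varphi(x,z)$ for which $\varphi/W$ extends continuously to $[0,1]\times[-\infty,\infty]$, with norm $\sup|\varphi|/W$.

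**Proposition 2.1.** *Under (A1)–(A3), the system (2.4) has exactly one solution $(\phi_0,\dots,\phi_d)\in\mathbb R\times\mathcal C^d$. Each $\phi_j(x,\cdot)$ is an increasing bijection of $\mathbb R$.*

The next theorem takes the place of the Bahadur representation. Write $I_h=[2h,1-2h]$, and let $\Phi$ be the standard normal distribution function.

**Theorem 2.2.** *Assume (A1)–(A5). For SBF and for BF there is a constant $C_{\rm iter}$ such that, for $1\le j\le d$,*
$$
\sup_{l\ge C_{\rm iter}\log n}\ \sup_{x\in I_h}\ 
\frac{\big|r^{-1}\{\hat m_j^{[l]}(x)-m_j(x)\}-\phi_j(x,\xi_j(x))\big|}{W(\xi_j(x))}=o_P(1). \tag{2.5}
$$
*Also $r^{-1}(\hat m_0^{[l]}-m_0)\to\phi_0$ in probability, uniformly over the same $l$. In particular, for $l=l_n\ge C_{\rm iter}\log n$ and $\mathbf x\in(0,1)^d$,*
$$
P\big\{\hat m_j^{[l]}(x_j)-m_j(x_j)\le rt_j,\ 1\le j\le d\big\}\to\prod_{j=1}^d\Phi\Big(\frac{\mathcal H_j(x_j,t_j)}{\sigma_j(x_j)}\Big). \tag{2.6}
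$$

Thus the components are asymptotically independent, but the law of each is shaped by the laws of the others.

The oracle estimator $\hat m_j^{\rm or}(x)$ is the smallest minimizer of
$$
\sum_iK_h(x,X_j^i)\,\tau_\alpha\Big(Y^i-\theta-m_0-\sum_{k\ne j}m_k(X_k^i)\Big),
$$
with the same kernel and bandwidth. Put $\bar c_j^\pm(x_j)=\int c^\pm f_X\,d\mathbf x_{-j}$.

**Theorem 2.3.** *Assume (A1)–(A5). Fix $0<x<1$, and let $\hat m_j=\hat m_j^{[l_n]}$ with $l_n\ge C_{\rm iter}\log n$.*

*(i) Let $\lambda=0$. The limit law of $\{\hat m_j(x)-m_j(x)\}/r$ has a continuous, strictly positive density. The limit law of $\{\hat m_j^{\rm or}(x)-m_j(x)\}/r$ has such a density only if $\gamma=1$ and $\bar c_j^+(x)=\bar c_j^-(x)$. Hence, whenever the oracle is not asymptotically normal, the two laws differ, even after a shift.*

*(ii) Let $c^+=c^-$. If $\gamma=1$, then $\hat m_j(x)-\hat m_j^{\rm or}(x)=o_P(r)$. Otherwise,*
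$$
P\big\{|\hat m_j(x)-m_j(x)|<|\hat m_j^{\rm or}(x)-m_j(x)|\big\}\to
\begin{cases}1,&\gamma>1,\\0,&\gamma<1.\end{cases}
$$

Part (ii) holds for all designs and all forms of heteroscedasticity allowed by (A1) and (A3). It also holds when the other components are identically zero. For $\gamma>1$, therefore, a univariate kernel quantile is improved by backfitting it together with an irrelevant covariate. The comparison is with the oracle version of the same smoother, and says nothing about the best procedure available to an oracle.

In the regular case $\phi_j(x,z)=z/\bar c_j^+(x)$, and (2.6) gives the variance found by Lee, Mammen and Park (2010). We do not treat bandwidths with $h/r\to\infty$, which in the regular case include their choice $h\asymp n^{-1/5}$.

Our results for ordinary backfitting have two further restrictions. The grid bounds the complexity of the iterates over an unlimited number of cycles. The condition $\lambda=0$ ensures that the limit equations come from a single convex criterion. Neither is needed for smooth backfitting.

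## 3. Examples

Let $f_X\equiv1$ and $\lambda=0$, and let $c^\pm$ be constant. Then $\sigma_j\equiv\sigma$, and $\phi_j$ does not depend on $x$.

Consider first a jump, so that $\gamma=1$ and $c^+\ne c^-$. The oracle limit joins two half-normal laws with different scales. For backfitting,
$$
\partial_t\mathcal H_j(x,t)=c^-+(c^+-c^-)\,P\Big\{\phi_0+t+\sum_{k\ne j}\phi_k(\sigma Z_k)>0\Big\}.
$$
This derivative is continuous but not constant. The jump is smoothed out, and the limit is still not normal.

Next let $c^+=c^-=c$, and measure errors in units of $(\sigma/c)^{1/\gamma}r$. Put $\psi(t)=|t|^\gamma\operatorname{sgn}t$. The oracle limit is $\psi^{-1}(Z_1)$. By uniqueness, the backfitting limit is $\phi(Z_1)$ for a single odd function $\phi$ with
$$
E\,\psi\{\phi(z)+\phi(Z_2)+\cdots+\phi(Z_d)\}=z. \tag{3.1}
$$

A density with a quadratic zero has $\gamma=3$. Then (3.1) becomes
$$
\phi(z)^3+3(d-1)v\,\phi(z)=z,\qquad v=E\phi(Z_1)^2 .
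$$
It follows that $|\phi(z)|\le|z|/\{3(d-1)v\}$, and so $v\le\{3(d-1)\}^{-2/3}$. The oracle variance is $E|Z_1|^{2/3}\approx0.802$. The ratio of the asymptotic variances is therefore below $0.60$ for $d=2$ and below $0.38$ for $d=3$.

For general $\gamma$, let $S=\sum_j\phi(Z_j)$ be the limiting error of the whole fit, and let $Z_+=\sum_jZ_j$. Equation (3.1) says that $E\{\psi(S)|Z_j\}=Z_j$. Hence $E|S|^{\gamma+1}=E(Z_+S)$ and $E\{\psi(S)Z_+\}=d$. Hölder's inequality gives
$$
\sqrt d\,/\,\|Z_1\|_{\gamma+1}\ \le\ \|S\|_{\gamma+1}^\gamma\ \le\ \sqrt d\,\|Z_1\|_{1+1/\gamma}.
$$
The limiting error of the fit thus has order $d^{1/(2\gamma)}$, while the sum of the oracle errors has order $d^{1/2}$. As $d$ grows, both the gain for $\gamma>1$ and the loss for $\gamma<1$ are unbounded.

## 4. Proofs

Below, $c$ and $C$ are positive constants that depend only on the model. We use two elementary properties of $\Psi$:
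$$
\operatorname{sgn}(t)\Psi(\mathbf x,t+y)\ge c|t|^\gamma-C|y|^\gamma, \tag{4.1}
$$
$$
|\Psi(\mathbf x,t)-\Psi(\mathbf x',t')|=o(1+|t|^\gamma)\quad\text{uniformly as }|\mathbf x-\mathbf x'|+|t-t'|\to0. \tag{4.2}
$$

### 4.1. Proof of Proposition 2.1

We solve (2.4) by a limiting form of the backfitting algorithm. We will need this algorithm both with and without noise, so we include a parameter $\rho\in\{0,1\}$. Proposition 2.1 concerns $\rho=1$.

Let $\nu=(\nu_k)_{k\ne j}$ be probability measures on $[0,1]\times\mathbb R$ with uniform first marginals and $a(\nu)=\sum_{k\ne j}\int|y|^\gamma d\nu_k<\infty$. Define
$$
\mathcal H_j^\nu(x_j,t)=\int\Psi_{\rho\lambda}\Big(\mathbf x,t+\sum_{k\ne j}y_k\Big)f_X(\mathbf x)\prod_{k\ne j}\nu_k(dx_k,dy_k).
$$
This function is continuous and strictly increasing in $t$. Also $\mathcal H_j^\nu(x,t)/|t|^\gamma\to\pm\bar c_j^\pm(x)$ uniformly as $t\to\pm\infty$. Its inverse in $t$, denoted by $T_j\nu(x,z)$, therefore belongs to $\mathcal C$. By (4.1),
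$$
|T_j\nu(x,z)|^\gamma\le C\{|z|+a(\nu)+\rho\lambda^\gamma\}. \tag{4.3}
$$
For every $\eta>0$ and both signs,
$$
\inf_{x,z}\ \pm\frac{\mathcal H_j^\nu\big(x,T_j\nu(x,z)\pm\eta W(z)\big)-z}{1+|z|}>0, \tag{4.4}
$$
because the expression extends to a positive continuous function on $[0,1]\times[-\infty,\infty]$.

Write $\nu^n\Rightarrow\nu$ if each $\nu_k^n$ converges weakly to $\nu_k$ and has a bounded moment of some order greater than $\gamma$. In that case
$$
\sup_{x,t}\,|\mathcal H_j^{\nu^n}(x,t)-\mathcal H_j^\nu(x,t)|/(1+|t|^\gamma)\to0. \tag{4.5}
$$
Indeed, the integrands divided by $1+|t|^\gamma$ are locally equicontinuous by (4.2), and are dominated by $C(1+\sum|y_k|^\gamma)$. By (4.4), it follows that $T_j\nu^n\to T_j\nu$ in $\mathcal C$.

Let $P_k$ be the law of $(U,\rho\sigma_k(U)Z_k)$, where $U$ is uniform on $[0,1]$ and independent of $Z_k$. For $\varphi_k\in\mathcal C$, let $\nu(\varphi_k)$ be the law of $(x,\varphi_k(x,z))$ under $P_k$. We write $T_j\varphi$ for $T_j$ applied to these laws.

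A *state* is a tuple $\varphi\in\mathbb R\times\mathcal C^d$ with $\int\varphi_kw_k\,dP_k=0$ for all $k$. The $j$th step replaces $\varphi_0$ by $\int(T_j\varphi)w_j\,dP_j$, and $\varphi_j$ by $T_j\varphi$ minus this constant. Let $T$ denote a full cycle of steps. Each step is continuous.

**Lemma 4.1.** *There is exactly one state $\phi^\rho$ with $\phi_0^\rho+\phi_j^\rho=T_j\phi^\rho$ for all $j$. Moreover, $T^l\varphi\to\phi^\rho$ uniformly over bounded sets of states. For $\rho=0$, we have $\phi_0^0=0$ and $\phi_j^0(\cdot,0)=0$.*

*Proof.* Let $\mathbf P=P_1\otimes\cdots\otimes P_d$, $\varphi_+=\varphi_0+\sum_k\varphi_k(x_k,z_k)$ and $z_+=\sum_kz_k$. Put
$$
\mathcal E(\varphi)=\int\Big\{f_X(\mathbf x)\int_0^{\varphi_+}\Psi_{\rho\lambda}(\mathbf x,t)\,dt-z_+\varphi_+\Big\}\,d\mathbf P .
$$
This functional is continuous on states and strictly convex in $\varphi_+$. The $j$th step minimizes it over $\varphi_0+\varphi_j$, pointwise in $(x_j,z_j)$. So the step strictly decreases $\mathcal E$ unless it leaves the state unchanged almost everywhere.

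The conditional mean of $\varphi_+$ given $(x_j,z_j)$ is $\varphi_0+\varphi_j$. Together with the norming, this gives
$$
|\varphi_0|+\sum_k\|\varphi_k\|_{L_{\gamma+1}(P_k)}\le C\|\varphi_+\|_{L_{\gamma+1}(\mathbf P)}. \tag{4.6}
$$
Also $\mathcal E(\varphi)\ge c\|\varphi_+\|_{\gamma+1}^{\gamma+1}-C$. Hence the norms in (4.6) remain bounded along all orbits that start in a bounded set. By Prohorov's theorem and the continuity of $T_j$, these orbits lie after one cycle in a compact, $T$-invariant set $\mathcal K$ of states.

Any limit point $\varphi$ of an orbit in $\mathcal K$ satisfies $\mathcal E(T\varphi)=\mathcal E(\varphi)$. Thus $\varphi_0+\varphi_j=T_j\varphi$ almost everywhere for all $j$. Equivalently, $f_X\Psi_{\rho\lambda}(\cdot,\varphi_+)-z_+$ has conditional mean zero given each $(x_j,z_j)$. By convexity, $\varphi$ minimizes $\mathcal E$.

By strict convexity and (4.6), all minimizers agree almost everywhere. So $T$ maps all of them to one state $\phi^\rho$, which solves the equations everywhere. Any solution is a minimizer and a fixed point of $T$, and hence equals $\phi^\rho$.

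By Dini's theorem, $\mathcal E\circ T^l$ decreases to $\min\mathcal E$ uniformly on $\mathcal K$. If $\varphi^n\in\mathcal K$ and $l_n\to\infty$, every limit point of $T^{l_n-1}\varphi^n$ is therefore a minimizer. Hence $T^{l_n}\varphi^n\to\phi^\rho$. Finally, for $\rho=0$ the zero state is a minimizer, which gives the last assertion. ∎

For $\rho=1$, the equations of Lemma 4.1 are (2.4). This proves Proposition 2.1.

### 4.2. Proof of Theorem 2.2

We first compare one update with its expectation outside a small set of points. We then show that a bounded number of cycles removes this set. Finally, we apply Lemma 4.1 with $\rho=0$ to bring the error down to order $r$, and with $\rho=1$ to identify the limit.

*Step 1: Rescaling.* Let $\mathcal S=\{r,2r,4r,\dots\}\cap(0,1]$. For a scale $s\in\mathcal S$, put
$$
\zeta_j=(r/s)^\gamma\xi_j,\qquad N=nhs^\gamma\ge n^{\kappa/2}.
$$
The *input* of the $j$th update is $u=(u_k)_{k\ne j}$, with $u_k=(\hat m_k-m_k)/s$. Its *output* is $t_j(x;u)=\{\tilde m_j(x)-m_0-m_j(x)\}/s$. With $v_j=x$, define
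$$
e^i=s\Big\{t+\sum_{k\ne j}u_k(v_k)\Big\}+\sum_k\{m_k(v_k)-m_k(X_k^i)\},
$$
$$
\hat H_j(x,t;u)=\frac1{ns^\gamma}\sum_iK_h(x,X_j^i)\int\{I(\varepsilon^i\le e^i)-I(\varepsilon^i\le0)\}\prod_{k\ne j}Q(dv_k|X_k^i).
$$
Let $H_j(x,t;u)$ be its expectation, with $u$ held fixed. The right derivative of (2.2) shows that
$$
t_j(x;u)=\min\{t:\hat H_j(x,t;u)\ge\zeta_j(x)\}. \tag{4.7}
$$
The output is nonincreasing in $u$, and $|t_j(x;u)-t_j(x;0)|\le\sum_{k\ne j}\|u_k\|_\infty$.

We may assume that $\varepsilon^i=F^{-1}(U^i|X^i)$, with $U^i$ uniform and independent of $X^i$. Put $p=\min(1,s^\gamma\log^2n)$. Call observation $i$ *active* if $\alpha-\alpha p<U^i\le\alpha+(1-\alpha)p$, and let $A^i$ be the indicator of this event. Then $A^i$ has mean $p$ and is independent of $(X^i,I(\varepsilon^i\le0))$.

Let $\tilde\zeta_j$ be defined like $\zeta_j$, but with the active observations omitted from the sum. The difference $\zeta_j(x)-\tilde\zeta_j(x)$ has mean zero and variance at most $C\log^2n/N$. Put $\delta=1/\log n$. We apply Bernstein's inequality on polynomially fine grids. With probability tending to one, all updates are well defined and, for all $j$ and $s\in\mathcal S$,
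$$
\begin{gathered}
\|\xi_j\|_\infty\le C\sqrt{\log n},\qquad \|\zeta_j-\tilde\zeta_j\|_\infty\le\delta,\\
\Big|\frac1{np}\sum_iA^i-1\Big|\le\delta^4,\qquad \sup_x\sum_iA^iI(|X_j^i-x|\le2h)\le Cnph .
\end{gathered} \tag{4.8}
$$

*Step 2: A uniform bound for one update.* For SBF, put $M_0=\lceil1/h\rceil$. For both methods, divide $[0,1]$ into $M=M_0\lceil\log^4n\rceil$ equal *cells*. Then $Mh=n^{o(1)}$, and $M\le n$ for large $n$.

Fix a dense sequence in $\mathcal C$ that begins with the zero function. Call an input *regular* if $u_k(x)=\varphi_k(x,\tilde\zeta_k(x))$, with each $\varphi_k$ among the first $n$ members of this sequence. Put $b=(\log n)^{1/\gamma}$.

**Lemma 4.2.** *With probability tending to one, the following holds for all $j$, all $s\in\mathcal S$ and all integers $0\le q\le M$. Suppose that $\max_k\|u_k\|_\infty\le b$ and that $u$ agrees with a regular input outside $q$ cells. Then, for all $x$ outside at most $qn^{-\kappa/4}$ cells,*
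$$
H_j(x,t-\delta;u)-\delta\le\hat H_j(x,t;u)\le H_j(x,t+\delta;u)+\delta\quad\text{for all }|t|\le b. \tag{4.9}
$$

The case $q=M$ covers every measurable input bounded by $b$.

*Proof.* We use the parameters $\theta=m_j(x)+st$ and $\mu_k=m_k+su_k$. In these parameters $e^i$ does not depend on $x$. Round $\theta$ and the $\mu_k$ to the lattice $(s\delta/d)\mathbb Z$, either all upward or all downward. This changes $e^i$ by at most $s\delta$. By monotonicity, it suffices to show the following for each rounded input: outside $qn^{-\kappa/4}/2$ cells, $|\hat H_j-H_j|\le\delta$ for all lattice values $\theta$ within $2sb$ of $m_j(x)$.

If $|X_j^i-x|\le2h$, then $|e^i|\le Csb$. By (A3), $|F(e^i|X^i)-\alpha|\le Cs^\gamma\log n$, so only active observations contribute. We make two reductions.

First, move $x$ to the center of its cell. This changes $K_h(x,\cdot)$ by at most $C\delta^4/h$.

Second, simplify $\mu_k$ on each of the $q$ cells. On such a cell its values come from a fixed list of $n^{o(1)}$ lattice points. For BF, at most one value per cell matters. For SBF, replace $\mu_k$ on the cell by its increasing rearrangement, with the jump points rounded to multiples of $1/(nM)$. Since $K_h(\cdot,X_k^i)$ varies by at most $C\delta^4/h$ on a cell, the law of $\mu_k(v_k)$ under $Q(\cdot|X_k^i)$ changes by at most $C\delta^4$ in total variation.

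By (4.8), the two reductions change $\hat H_j$ and $H_j$ by at most $C\delta^4p/s^\gamma\le C\delta^2$. They leave at most $\exp\{(q+1)n^{o(1)}\}$ inputs. This finite family is measurable with respect to the $\sigma$-field $\mathcal F$ generated by all the $A^i$ and the inactive observations.

Given $\mathcal F$, the active observations are i.i.d., and their covariates have density $f_X$. For an input from the family, the third bound in (4.8) gives
$$
E(\hat H_j|\mathcal F)=\frac{\sum_iA^i}{np}H_j=H_j+O(\delta^2).
$$

Fix such an input and $J$ cell centers with mutual distances greater than $2h$. Attach a lattice value $\theta$ and a sign to each center. Consider the signed sum of the $J$ corresponding values of $\hat H_j$. Given $\mathcal F$, it is a sum of at most $2np$ independent terms. Because the windows are disjoint, each term is bounded by $C/N$ and is nonzero with probability at most $CJh$. The conditional variance is thus at most $CJ\log^2n/N$. By Bernstein's inequality, the sum exceeds its conditional mean by $J\delta/2$ with conditional probability at most
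$$
\exp(-cJN/\log^4n).
$$

There are at most $\exp\{(q+J)n^{o(1)}\}$ choices of input, centers, lattice values and signs. Take $J=\lfloor qn^{-\kappa/3}\rfloor+1$. Since $N\ge n^{\kappa/2}$, the union bound tends to zero, also after summing over $j$, $s$ and $q$.

So at most $qn^{-\kappa/3}$ exceptional cells can have centers more than $2h$ apart from each other. Since $Mh=n^{o(1)}$, there are at most $qn^{-\kappa/3+o(1)}\le qn^{-\kappa/4}/2$ exceptional cells in all. ∎

*Step 3: Reduction to a deterministic problem.* For a function $u$ on $[0,1]$, write $\bar u=u\circ\pi$ for BF and $\bar u=u$ for SBF.

At two distinct interior points, the values of $\xi_k$ converge jointly to independent normal variables, by Lindeberg's theorem. The same is true of $\bar\xi_k$. Every moment of $\xi_k(x)$ is bounded uniformly in $n$ and $x$. Let $g(x,z)$ be continuous and of polynomial growth. Computing the first two moments of the integral, we get
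$$
\int_0^1g(v,\xi_k(v))\,dv\to\int_0^1E\,g(v,\sigma_k(v)Z_k)\,dv\quad\text{in probability}, \tag{4.10}
$$
and likewise for $\bar\xi_k$.

It suffices to prove (2.5) almost surely along a subsequence of any given subsequence. We may therefore fix a realization with the following properties.

- The bounds (4.8) and the conclusion of Lemma 4.2 hold for all large $n$.
- The starting errors tend to zero uniformly.
- The convergence (4.10) holds, for $\xi_k$ and $\bar\xi_k$, for a countable convergence-determining class and for all integer powers of $|z|$.

The rest of the argument is deterministic.

Call a sequence of scales *admissible* if either $s=r$, in which case we put $\rho=1$, or $s\to0$ and $r/s\to0$, in which case we put $\rho=0$. In both cases $h/s\to\rho\lambda$. Also, under Lebesgue measure the laws of $(v,\zeta_k(v))$ and $(v,\bar\zeta_k(v))$ converge to $P_k$, with all moments bounded.

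Put $\Lambda=\max_k\|W(\zeta_k)\|_\infty$. By (4.8), $\Lambda=o(b)$ and $s\Lambda\to0$. Call a sequence of functions $u_k$ *tame* if $\|u_k\|_\infty=O(\Lambda)$ and $\int|\bar u_k|^{2\gamma}=O(1)$. Its *limit law* $\nu_k$ is the weak limit of the law of $(v,\bar u_k(v))$. This limit exists along a subsequence.

For a tame input with limit laws $\nu$, we have, uniformly for $|t|=O(\Lambda)$,
$$
H_j(x,t;u)=\mathcal H_j^\nu(x,t)+o(1+|t|^\gamma),\qquad x\in I_h, \tag{4.11}
$$
$$
\operatorname{sgn}(t)H_j(x,t;u)\ge c|t|^\gamma-C\{a(\nu)+\rho\lambda^\gamma\}-o(1),\qquad x\in[0,1]. \tag{4.12}
$$

To see this, note that $e^i\to0$ uniformly on the window. So (A3) replaces $s^{-\gamma}\{F(e^i|X^i)-\alpha\}$ by $\Psi(X^i,e^i/s)$, with a relative error tending to zero. Now (4.12) follows from (4.1), (A1) and $1/2\le\int K_h(x,y)\,dy\le2$.

For (4.11) and BF, we have $e^i/s=t+\sum_{k\ne j}\bar u_k(X_k^i)+o(1)$. For SBF, the points $\mathbf v\notin I_h^d$ contribute $O(h\Lambda^\gamma)=o(1)$. For the other points, substitute $X^i=\mathbf v-h\mathbf V$ in the expectation. Then $\mathbf V$ has density $\prod_k K(V_k)$, and
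$$
e^i/s=t+\sum_{k\ne j}u_k(v_k)+\rho\lambda\sum_km_k'(v_k)V_k+o(1).
$$
In both cases, (4.2), the continuity of $f_X$ and (4.5) give (4.11).

*Step 4: Removing the exceptional cells.* We say that $u_k$ *converges to $\varphi_k\in\mathcal C$ with defect $q=q_n$* if, for each $\eta>0$ and all large $n$, at most $q$ cells contain a point $x\in I_h$ with
$$
|u_k(x)-\varphi_k(x,\zeta_k(x))|>\eta W(\zeta_k(x)).
$$
A defect below one means weighted uniform convergence on $I_h$.

A union of $Mn^{-\kappa/5}$ cells has polynomially small measure. So does $[0,1]\setminus I_h$, and so do the preimages of these sets under $\pi$. Since $\Lambda=n^{o(1)}$, such sets are negligible in integrals of powers of functions bounded by $O(\Lambda)$. Hence, if a tame $u_k$ converges to $\varphi_k$ with defect $Mn^{-\kappa/5}$, then
$$
u_k\text{ has limit law }\nu(\varphi_k),\qquad\int u_kw_k\to\int\varphi_kw_k\,dP_k. \tag{4.13}
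$$

**Lemma 4.3.** *Let the scales be admissible, and let $u$ be a tame input with limit laws $\nu$.*

*(a) The output is tame and converges to $T_j\nu$ with defect $Mn^{-\kappa/5}$.*

*(b) If each $u_k$ converges to some $\varphi_k$ with defect $q\le Mn^{-\kappa/5}$, then the output converges to $T_j\nu$ with defect $qn^{-\kappa/5}$.*

*(c) If $q<1$ in (b), then, with a constant $C_*$ depending only on the model, uniformly on $[0,1]$,*
$$
|t_j(x;u)|^\gamma\le C_*\{|\zeta_j(x)|+a(\nu)+\rho\lambda^\gamma\}+o(1). \tag{4.14}
$$

*Proof.* Consider the points $x$ at which (4.9) holds. Uniformly over these points, (4.7) and (4.12) imply (4.14). If also $x\in I_h$, then (4.7), (4.11) and (4.4) imply
$$
t_j(x;u)=T_j\nu(x,\zeta_j(x))+o\{W(\zeta_j(x))\}. \tag{4.15}
$$

The zero input is regular, so it satisfies (4.14) everywhere. Thus $\|t_j(\cdot;0)\|_\infty=O(\Lambda)$, and hence $\|t_j(\cdot;u)\|_\infty=O(\Lambda)$. Lemma 4.2 with $q=M$, together with (4.14) and (4.15), now gives (a).

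For (b) and (c), fix $\eta>0$. Choose $\varphi_k^\pm$ from the dense sequence, within distance $\eta$ of $\varphi_k\pm3\eta W$. Mark the cells that are defective at tolerance $\eta$ for some $k$, and also the $n^{o(1)}$ cells not contained in $I_h$. Put $u_k^\pm=u_k$ on the marked cells, and $u_k^\pm=\varphi_k^\pm(\cdot,\tilde\zeta_k)$ elsewhere.

Since $\|\zeta_k-\tilde\zeta_k\|_\infty\to0$, we have $u_k^-\le u_k\le u_k^+$ for large $n$. Therefore
$$
t_j(x;u^+)\le t_j(x;u)\le t_j(x;u^-).
$$
The inputs $u^\pm$ are tame, with limit laws $\nu^\pm=(\nu(\varphi_k^\pm))_{k\ne j}$. By Lemma 4.2, both satisfy (4.9) outside at most $2(dq+n^{o(1)})n^{-\kappa/4}$ cells. For large $n$, this bound is at most $qn^{-\kappa/5}$ if $q\ge1$, and is below one if $q<1$.

Outside these cells, (4.14) and (4.15) apply to $u^\pm$. As $\eta\to0$, we have $T_j\nu^\pm\to T_j\nu$ and $a(\nu^\pm)\to a(\nu)$. This proves (b) and (c). ∎

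Apply Lemma 4.3 repeatedly, using (4.13) for the centering and (4.3) to bound the first cycle. This gives the following statement.

**(B)** *Let the scales be admissible, and start the algorithm with rescaled errors $|u_k|\le DW(\zeta_k)$. Along a subsequence there is a state $\varphi$, whose norm is bounded in terms of $D$ and the model, with the following property. For each fixed $l\ge1$, the rescaled errors after cycle $l$ are tame and converge to the components of $T^{l-1}\varphi$ with defect $Mn^{-l\kappa/5}$. The rescaled intercept error converges to $(T^{l-1}\varphi)_0$.*

Since $M\le n$, the defect is below one once $l>5/\kappa$.

*Step 5: The rate.* Put $B=2^\gamma C_*$. Say that the estimators have *level $s$* if
$$
|\hat m_j(x)-m_j(x)|^\gamma\le s^\gamma+Br^\gamma|\xi_j(x)|\quad\text{for all }j\text{ and }x\in[0,1].
$$

Take admissible scales with $\rho=0$, and start at level $s$. Then (B) applies with a fixed $D$. Let $L>1+5/\kappa$. By Lemma 4.3(c), the rescaled errors after cycle $L$ satisfy
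$$
|u_j(x)|^\gamma\le B|\zeta_j(x)|+Ba(\nu)+2^\gamma|\beta|^\gamma+o(1),\qquad x\in[0,1].
$$
Here $\nu$ and $\beta$ are the input laws and the centering constant of the $j$th step in cycle $L$ of the limiting algorithm.

By Lemma 4.1 with $\rho=0$, both $a(\nu)$ and $\beta$ tend to zero as $L\to\infty$, uniformly over the possible states $\varphi$. Fix $L$, independently of the realization, so that $Ba(\nu)+2^\gamma|\beta|^\gamma<2^{-\gamma-1}$. Then, along the subsequence in (B), the estimators after $L$ cycles eventually have level $s/2$.

Consequently there is $\eta\in(0,1)$ with the following property. For $n\ge1/\eta$ and $s\in\mathcal S\cap[r/\eta,\eta]$, any estimators of level $s$ have level $s/2$ after $L$ cycles. If there were no such $\eta$, counterexamples with $\eta\to0$ would form an admissible sequence with $\rho=0$, contrary to the preceding paragraph.

For large $n$, the starting values have a level in $\mathcal S\cap[\eta/2,\eta]$. Let $s_*\le2r/\eta$ be the smallest element of $\mathcal S$ that is at least $r/\eta$. At most $\log_2(1/r)\le(\log_2n)/(2\gamma)$ halvings lead to level $s_*$. Level $s_*/2$ implies level $s_*$. Hence the estimators have level $s_*$ after every cycle whose number is a multiple of $L$ and at least $L(\log_2n)/(2\gamma)$.

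*Step 6: The limit.* Put $C_{\rm iter}=L/(\gamma\log2)$. Suppose that (2.5), or the assertion about the intercept, fails by a fixed margin along a subsequence, at cycles $l_n\ge C_{\rm iter}\log n$.

Fix an integer $L'>5/\kappa$, and let $l_n'$ be the largest multiple of $L$ not exceeding $l_n-L'$. Along a further subsequence, $l_n-l_n'$ equals a constant $l\ge L'$. By Step 5, (B) applies from cycle $l_n'$ on, with $s=r$ and with a constant $D$ that does not depend on $L'$.

The rescaled errors after cycle $l_n$ therefore converge to $T^{l-1}\varphi$ with defect below one. By Lemma 4.1 with $\rho=1$, this state is arbitrarily close to the solution of (2.4) if $L'$ is large. This is a contradiction.

Finally, $(\xi_j(x_j))_{j\le d}$ converges in law to $(\sigma_j(x_j)Z_j)_{j\le d}$ by Lindeberg's theorem, since the cross covariances are $O(h)$. This gives (2.6). ∎

### 4.3. Proof of Theorem 2.3

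The rescaled oracle error is given by (4.7) with $s=r$, $u=0$ and $v_k=X_k^i$ for $k\ne j$. For fixed $x=x_j$ and $t$, the corresponding $\hat H_j$ has variance $O(1/N)$. Its mean converges to
$$
\mathcal H_j^{\rm or}(x,t)=\int E\,\Psi(\mathbf x,t+R)f_X(\mathbf x)\,d\mathbf x_{-j},\qquad R=\lambda m_j'(x)V_j .
$$
By monotonicity, $\hat H_j$ converges in probability locally uniformly in $t$. Let $\phi_j^{\rm or}(x,\cdot)$ be the inverse of $\mathcal H_j^{\rm or}(x,\cdot)$. Since $\xi_j(x)$ is tight,
$$
r^{-1}\{\hat m_j^{\rm or}(x)-m_j(x)\}=\phi_j^{\rm or}(x,\xi_j(x))+o_P(1). \tag{4.16}
$$

*Proof of (i).* The oracle has limit distribution function $\Phi\{\mathcal H_j^{\rm or}(x,t)/\sigma_j(x)\}$, where $\mathcal H_j^{\rm or}(x,\pm t)=\pm\bar c_j^\pm(x)t^\gamma$ for $t\ge0$. This gives the assertion about the oracle. By (2.6), it remains to show that $\mathcal H_j(x,\cdot)$ has a continuous positive derivative.

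Put $S_{\mathbf x}=\phi_0+\sum_{k\ne j}\phi_k(x_k,\sigma_k(x_k)Z_k)$. It has no atoms, because $d\ge2$ and each $\phi_k$ is strictly increasing in $z$. By Tonelli's theorem, $\mathcal H_j(x,\cdot)$ is a primitive of the positive function
$$
t\mapsto\int E\,\partial_t\Psi(\mathbf x,t+S_{\mathbf x})f_X(\mathbf x)\,d\mathbf x_{-j}.
$$
For $\gamma\ge1$, this function is continuous by dominated convergence. For $\gamma<1$, it is continuous if the $S_{\mathbf x}$ have uniformly bounded densities, since then the event $|t+S_{\mathbf x}|\le\eta$ contributes $O(\eta^\gamma)$ uniformly.

So let $\gamma<1$. Suppose that, for some $\beta\in(0,1]$,
$$
\mathcal H_k(y,t+e)-\mathcal H_k(y,t)\le Ce^\beta\quad\text{for all }k,\ y,\ t\text{ and }0<e\le1. \tag{4.17}
$$
This is true for $\beta=\gamma$. The variable $\phi_k(y,\sigma_k(y)Z_k)$ has distribution function $\Phi\{\mathcal H_k(y,\cdot)/\sigma_k(y)\}$. So it puts mass at most $Ce^\beta$ on any interval of length $e$. By independence, so does $S_{\mathbf x}$.

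We have $\Psi(\mathbf x,t+e)-\Psi(\mathbf x,t)\le Ce(e+|t|)^{\gamma-1}$. Splitting the range of $|t+S_{\mathbf x}|$ dyadically, we find for every $j$ that the increment of $\mathcal H_j$ is at most
$$
Ce\Big\{1+\sum_{i\ge0:\,2^ie\le1}(2^ie)^{\beta+\gamma-1}\Big\}\le Ce^{\min(1,\,\beta+\gamma/2)}.
$$
After finitely many repetitions, (4.17) holds with $\beta=1$. The densities of the $S_{\mathbf x}$ are then uniformly bounded.

*Proof of (ii).* Here $\Psi(\mathbf x,t)=c^+(\mathbf x)\psi(t)$ is odd in $t$. The constant $-\phi_0$ and the functions $-\phi_k(x,-z)$ therefore also solve (2.4). By uniqueness, $\phi_0=0$ and each $\phi_k$ is odd in $z$. Hence
$$
\mathcal H_j(x,t)=\int E\,\psi(t+R+S_{\mathbf x})\,c^+(\mathbf x)f_X(\mathbf x)\,d\mathbf x_{-j},
$$
where now
$$
S_{\mathbf x}=\sum_{k\ne j}\big\{\phi_k(x_k,\sigma_k(x_k)Z_k)+\lambda m_k'(x_k)V_k\big\}.
$$
This variable is symmetric, unbounded and independent of $R$. If $\gamma=1$, then $\mathcal H_j=\mathcal H_j^{\rm or}$, and the claim follows from (2.5) and (4.16).

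Let $\gamma\ne1$ and $t>0$. The even function $g(y)=\{\psi(t+y)+\psi(t-y)\}/2$ is locally absolutely continuous. For almost every $y>0$,
$$
g'(y)=\frac\gamma2\big\{(t+y)^{\gamma-1}-|t-y|^{\gamma-1}\big\},
$$
which has the strict sign of $\gamma-1$. By symmetry,
$$
E\psi(t+R+S_{\mathbf x})-E\psi(t+R)=\int_0^\infty g'(y)\big\{P(|R+S_{\mathbf x}|>y)-P(|R|>y)\big\}\,dy.
$$

The law of $R$ is symmetric and unimodal by (A2). Among intervals of a given length, the centered one therefore has the largest probability [Anderson (1955)]. So the factor in braces is nonnegative. It is positive for large $y$, because $R$ is bounded and $S_{\mathbf x}$ is not. Thus $\mathcal H_j(x,t)-\mathcal H_j^{\rm or}(x,t)$ has the strict sign of $\gamma-1$ for every $t>0$.

Both functions are odd and increasing in $t$. It follows that, for all $z\ne0$,
$$
|\phi_j(x,z)|<|\phi_j^{\rm or}(x,z)|\ \text{ if }\gamma>1,\qquad |\phi_j(x,z)|>|\phi_j^{\rm or}(x,z)|\ \text{ if }\gamma<1 .
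$$
The limit law of $\xi_j(x)$ has no atom at zero. The result now follows from (2.5), (4.16) and the continuous mapping theorem. ∎
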